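# Asymptotic Normality of Posterior Marginals for Log-Concave Exponential Families with More Parameters than Observations

Claude

*Autonomous unpublished manuscript*

We bound the total variation distance between a $k$-dimensional linear marginal of the posterior in a $p$-dimensional exponential family and the normal law prescribed by the Fisher information. For log-concave families and smooth priors satisfying derivative bounds, the expected distance is $O(\sqrt{k/n}+\sqrt p/n)$, once the usual centre is moved by one nonrandom vector. This order is attained for the flat prior, so for that prior the approximation holds uniformly over log-concave families exactly when $k=o(n)$ and $p=o(n^2)$. If the prior density is the determinant of the Fisher information, no shift is needed when $k=o(n)$ and $p=o(n^{3/2})$. The upper bounds are derived from a theorem for general regular exponential families, which assumes a fourth moment condition and a coupling condition.

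*AMS subject classifications:* primary 62F15, 62E17.

*Key words and phrases:* Bernstein–von Mises theorem, exponential family, log-concave density, marginal posterior, Poincaré inequality.

## 1. INTRODUCTION

How many parameters may an exponential family have before normal approximation based on $n$ observations breaks down? Portnoy [22] studied this question for the maximum likelihood estimate. For the posterior, Ghosal [10, Theorem 2.3] proved that the standardized natural parameter $u$ is approximately $N_p(\Delta_n,I_p)$ in total variation, where $\Delta_n$ is the standardized sample mean. His conditions require $p^3(\log p)/n\to0$.

Belloni and Chernozhukov [2] and Spokoiny [25] removed the logarithm. Katsevich [14] reached $p^2/n\to0$, up to a model-dependent factor that is bounded for log-concave families. She also showed [15] that this order cannot in general be improved for the Laplace approximation. Katsevich and Katsevich [16] let $p$ approach $n$ by adding non-normal corrections.

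For marginal posteriors, Panov and Spokoiny [21] give finite sample bounds that need $p$ small compared with $\sqrt n$. Rosa [23] bounds the bounded Lipschitz distance for scalar functionals, given a set on which the posterior concentrates. Sáenz and Sur [24] describe marginals in generalized linear models with $p$ proportional to $n$.

We extend Ghosal's theorem to a regime where $p$ may be much larger than $n$. Theorem 2.1 bounds the error for every $k$-dimensional linear marginal, $1\le k\le p$, under conditions on fourth moments, on the prior and on the law of $\Delta_n$. The covariance is the one given by the Fisher information at the true parameter. The centre is $\Delta_n+b$, where $b$ is nonrandom and is the same for all marginals.

For log-concave families, and priors satisfying Condition (L) below with a fixed constant, the error is $O(\sqrt{k/n}+\sqrt p/n)$. We prove a matching lower bound for the flat prior. Thus a marginal of fixed dimension tolerates $p=o(n^2)$, compared with the $p=o(\sqrt n)$ that follows from [14]. For the prior $\det\psi''(\theta)$ in these families, we show that $b$ is negligible when $p=o(n^{3/2})$. Credible intervals for every linear functional are then asymptotic confidence intervals.

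When $p\gg n$, the posterior does not concentrate in a small ball, and a uniform quadratic expansion of the likelihood is not available. We localize instead on a set where the Fisher information is close to its true value in the Schatten 4-norm. Integration by parts shows that the posterior puts little mass near the boundary of this set. Continuity in the sample size then shows that the mass lies inside it.

Several tools are borrowed. Logarithmic Sobolev inequalities were applied to posterior approximation in [13, 14], and integration by parts against a smooth cutoff is used in [23]. The underlying identity is the one that makes the Hessian of a moment map a Stein kernel [9]. Controlling a covariance matrix by traces of its powers is familiar from stochastic localization [8]. For log-concave families we use the recently proved Kannan–Lovász–Simonovits (KLS) inequality [1, 3]; Theorem 2.1 does not depend on it.

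Section 2 contains the general theorem and its relation to [10]. Section 3 gives the exact rate for log-concave families, and Section 4 treats the choice of prior. The lemmas are proved in the appendix.

## 2. MAIN RESULTS

Let $x_1,\dots,x_n$ be independent with density
$$\exp[x^T\theta-\psi(\theta)]\tag{2.1}$$
relative to a measure on $\mathbb R^p$ that is not carried by a hyperplane. The family is assumed regular, that is, $\Theta=\{\psi<\infty\}$ is open. The family, the true parameter $\theta_0$ and the prior may depend on $n$. Put $F(\theta)=\psi''(\theta)$, $J=F(\theta_0)^{1/2}$, and
$$u=\sqrt n\,J(\theta-\theta_0),\qquad \Delta_n=\sqrt n\,J^{-1}(\bar x-\psi'(\theta_0)).$$
By affine changes of the observation and the parameter we arrange that
$$\theta_0=0,\qquad \psi(0)=0,\qquad \psi'(0)=0,\qquad F(0)=I.$$
All conditions are stated in these coordinates, where $u=\sqrt n\theta$ and $\Delta_n=\sqrt n\bar x$.

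For a vector, matrix or array, $|\cdot|$ is the square root of the sum of squared entries, and $\langle\cdot,\cdot\rangle$ is the associated inner product. The operator norm is $\|\cdot\|$. For a random array, $\operatorname{Var}W=E|W-EW|^2$. The symbols $C,c_0$ denote positive absolute constants that may change between occurrences.

A *$k$-frame* is a $k\times p$ matrix $P$ with $PP^T=I_k$. Every linear function of $\theta$ of rank $k$ is a one-to-one function of some $Pu$. For $z\in\mathbb R^p$ define
$$d_n(P,z)=\sup_A\big|\Pi(Pu\in A\mid x_1,\dots,x_n)-N_k(Pz,I_k)(A)\big|,$$
with $d_n=1$ if the posterior is improper. The conclusion of [10, Theorem 2.3] is $d_n(I_p,\Delta_n)\to0$ in probability.

Fix $B,c,\lambda\ge1$, possibly depending on $n$, and let
$$\Theta_*=\{\theta\in\Theta:\ |\theta|^2\le cp/n,\ \|F(\theta)-I\|\le1/2\}.$$
Under the parameter $\theta$, write $V=x_1-\psi'(\theta)$.

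**Condition (M).** $\operatorname{Var}_\theta(V^TMV)\le B|M|^2$ for all $\theta\in\Theta_*$ and all symmetric $M$.

**Condition (L).** The prior, which may be improper, has density $e^\ell$ with $\ell\in C^2(\Theta)$. It satisfies $\nabla^2\ell\preceq\frac n2F$ on $\Theta$, and
$$|\nabla\ell|^2\le Bp,\qquad |\nabla^2\ell|\le B\sqrt p\qquad\text{on }\Theta_*.$$

**Condition (D).** $\Delta_n$ can be coupled with a centred vector $Y$ such that $E|\Delta_n-Y|^2\le\lambda$ and $\operatorname{Var}g(Y)\le\lambda E|\nabla g(Y)|^2$ for all Lipschitz $g\in C^1$.

One may take $Y=\Delta_n$ if $x_1$ satisfies a Poincaré inequality. Otherwise one may take $Y$ normal, as in Corollary 2.1.

**THEOREM 2.1.** *Under Conditions (M), (L) and (D), there is a nonrandom $b\in\mathbb R^p$ with $|b|\le C\lambda\sqrt{Bp/n}$ such that, for every $k\le p$ and every $k$-frame $P$,*
$$E\,d_n(P,\Delta_n+b)\le C\lambda^{3/2}\left(\sqrt{\frac{Bk}{n}}+\frac{B\sqrt p}{n}+\frac1{\sqrt c}\right).\tag{2.2}$$

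The proof needs some notation and four lemmas. Set
$$\gamma=B+\frac{n}{c\sqrt p},\qquad \kappa=\frac\gamma B,\qquad \delta=\frac{\gamma\sqrt p}{n},\qquad \epsilon=\sqrt{\frac{Bk+\gamma}{n}}.$$
Then $\epsilon+\delta$ is at most twice the bracket in (2.2). In the lemmas, $\epsilon$ and $\delta$ are assumed to be below a sufficiently small absolute constant.

Write $m=\psi'(\theta)$, $r=m-\theta$ and $H=F-I$, so that $\nabla r=H$. Define
$$\Omega=16\operatorname{tr}H^4+B|r|^2+B^2|\theta|^4/p,\qquad \omega=(\delta^2+\kappa^2\Omega)^{1/2},$$
and let $G=\{\omega\le1\}$ and $U=\psi'(\{\omega\le1/4\})$. Note that $0\in U$. Fix a smooth nonincreasing function $\zeta$ equal to $1$ on $(-\infty,1/2]$ and to $0$ on $[1,\infty)$. Put $\chi_j=\zeta(j\omega)$ and $\chi=\chi_1$.

The map $\psi'$ is a diffeomorphism onto its image. If $g$ vanishes off $G$, let $g^*=g\circ(\psi')^{-1}$, extended by zero to $\mathbb R^p$. For a $C^2$ function on $\Theta$ or on $\mathbb R^p$, put
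$$[g]=\sup\big(|g|+\gamma^{-1/2}|\nabla g|+\gamma^{-1}|\nabla^2g|\big).$$
Finally, define on $\mathbb R^p$
$$h=1-\big((1-\omega)_+^3\big)^*,\qquad f=\epsilon+h+|(\chi PH)^*|.$$
We have $\min(\omega,1)\le h(m)\le3\omega$, and $h=1$ off $\psi'(G)$. In particular $h\ge\delta$.

Square brackets after a derivative of $\psi$ denote contraction with the listed vectors and matrices.

**LEMMA 2.1.** *The set $G$ is a compact subset of $\Theta_*$. On $G$, for all vectors $a$ and matrices $M,W$,*
$$|\psi'''[a,M]|\le\sqrt{2B}\,|a||M|,\qquad |\psi^{(4)}[M,W]|\le6B|M||W|,\tag{2.3}$$
$$\|H\|\le\frac1{2\sqrt\kappa},\quad \Big|r-\frac{\nabla\ell}n\Big|\le\frac{2\omega}{\kappa\sqrt B},\quad |\nabla\omega|\le C\sqrt\gamma,\quad |\nabla^2\omega|\le C\gamma.\tag{2.4}$$
*If $g$ vanishes off $G$, then $\sup|\nabla g^*|\le2\sup|\nabla g|$ and $[g^*]\le C[g]$. In particular, $[h]$ and $[\chi_j^*]$, $j=1,2,4$, are at most $C$. The function $f$ is Lipschitz with constant $C\sqrt n\,\epsilon$.*

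Say that a random vector $\xi$ is *$\Lambda$-near* a point $x$ if
$$|Eg(\xi)-g(x)|\le\Lambda\delta[g],\qquad \operatorname{Var}A(\xi)\le\frac\Lambda n\sup\big(|\nabla A|^2+\gamma|A|^2\big)\tag{2.5}$$
for all real $g\in C^2(\mathbb R^p)$ and all array-valued $A\in C^1(\mathbb R^p)$. In that case $x+s(\xi-x)$ is also $\Lambda$-near $x$ for $0\le s\le1$.

**LEMMA 2.2.** *Let $\xi$ be $\Lambda$-near $x\in U$, where $\Lambda\ge1$ and $\Lambda(\epsilon+\delta)$ is below a small absolute constant. Then*
$$(Ef(\xi)^2)^{1/2}\le f(x)+C\Lambda(\epsilon+\delta).$$

A subscript $x$ will refer to the posterior $\Pi_x$ given $\bar x=x$.

**LEMMA 2.3.** *For $x\in U$, the posterior $\Pi_x$ is proper, has exponential tails, and satisfies the following.*

*(a) $\operatorname{Var}_xg\le(4/n)E_x|\nabla g|^2$ for every $C^1$ map $g$ vanishing off $G$.*

*(b) $\Pi_x(\chi\ne1)\le C\delta$ and $E_x(1-\chi)^2\le C\gamma/n$.*

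*(c) The vector $m=\psi'(\theta)$ is $C$-near $x$.*

*(d) $\|\operatorname{Cov}_x\theta\|\le C/n$.*

**LEMMA 2.4.** *Let $R=\chi\,(r-\nabla\ell/n)$ and $\bar R(x)=E_xR$. For $x\in U$,*
$$|\bar R(x)|\le\frac{Ch(x)}{\kappa\sqrt B},\qquad |\nabla(P\bar R)(x)|\le Cf(x).$$
*Moreover, when $\bar x=x$, we have $d_n\big(P,\sqrt n(x-\bar R(x))\big)\le Cf(x)$.*

*Proof of Theorem 2.1.* If $\delta$ is not small, (2.2) holds trivially with $b=0$. Suppose that $\delta$ is small. The lemmas then apply at least for $k=1$, since in that case $\epsilon^2\le2\delta$.

We first show that $y=Y/\sqrt n$ is $\lambda$-near $0$. The variance bound in (2.5) follows from (D). For the other bound, write $g(y)-g(0)=y^Tv(y)$ with $v(y)=\int_0^1\nabla g(sy)\,ds$. Since $Ey=0$ and $|\nabla v|\le\gamma[g]$,
$$|Eg(y)-g(0)|\le(\operatorname{Var}y)^{1/2}(\operatorname{Var}v(y))^{1/2}\le\sqrt{\lambda p/n}\,\sqrt{\lambda/n}\;\gamma[g]=\lambda\delta[g].$$

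Let $\tilde R=\chi_4^*\bar R$, extended by zero off $U$. This is a $C^1$ map on $\mathbb R^p$. Define
$$b=-\sqrt n\,E\tilde R(y),\tag{2.6}$$
which does not depend on $k$ or $P$. As $Eh(y)\le C\lambda\delta$, Lemma 2.4 gives
$$|b|\le C\lambda\sqrt n\,\delta/(\kappa\sqrt B)=C\lambda\sqrt{Bp/n}.$$

Now fix $P$. We may assume that $\lambda(\epsilon+\delta)$ is small, for otherwise (2.2) is trivial. Since $f(0)\le\epsilon+3\delta$, Lemma 2.2 yields
$$(Ef(y)^2)^{1/2}\le C\lambda(\epsilon+\delta).\tag{2.7}$$
For every sample,
$$d_n(P,\Delta_n+b)\le Cf(\bar x)+\sqrt n\,\big|P\tilde R(\bar x)-EP\tilde R(y)\big|.\tag{2.8}$$
This is trivial if $h(\bar x)>1/8$. Otherwise $\chi_4^*(\bar x)=1$, and it follows from Lemma 2.4, because $N_k(z,I_k)$ and $N_k(z',I_k)$ are within $|z-z'|$ in total variation.

By (D) and the Lipschitz property of $f$,
$$Ef(\bar x)\le Ef(y)+C\sqrt\lambda\,\epsilon.$$
Lemma 2.4 and $|\nabla\chi_4^*|\le C\sqrt\gamma$ give $|\nabla(P\tilde R)|\le Cf$ everywhere. Hence (D) gives
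$$n\operatorname{Var}(P\tilde R(y))\le C\lambda Ef(y)^2.$$
Integrating the same gradient bound along the segment from $y$ to $\bar x$,
$$\begin{aligned}\sqrt n\,E|P\tilde R(\bar x)-P\tilde R(y)|&\le CE\big[|\Delta_n-Y|\,(f(y)+\epsilon|\Delta_n-Y|)\big]\\&\le C\sqrt\lambda\,(Ef(y)^2)^{1/2}+C\lambda\epsilon.\end{aligned}$$
Inserting these three bounds and (2.7) in (2.8) proves the theorem. ∎

To compare with [10], let
$$B_{2n}(c)=\sup\{E_\theta(a^TV)^4:\ |a|=1,\ \theta\in\Theta,\ |\theta|^2\le cp/n\}.$$

**COROLLARY 2.1.** *Suppose $B_{2n}(c_n)p^2/n\to0$ for some $c_n\to\infty$ with $c_n\le p$. Then $d_n(I_p,\Delta_n)\to0$ in probability for the flat prior. The same holds for a proper prior $\Pi$ with density $\pi$ if*
$$\sup_{|u|^2\le c_np}|\log\pi(\theta)-\log\pi(0)|\to0,\qquad -\log\Pi(|u|^2\le p)=o(c_np).$$

*Proof.* By the spectral decomposition of $M$ and Minkowski's inequality, (M) holds with $B=pB_{2n}(c_n)$. Bonis [4, Theorem 1] provides a standard normal $Y$ with
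$$E|\Delta_n-Y|^2\le14^2\sqrt p\,\big|E(|x_1|^2x_1x_1^T)\big|/n\le14^2B_{2n}(c_n)p^2/n.$$
So (D) eventually holds with $\lambda=1$. Theorem 2.1 with $k=p$ settles the flat prior, since $|b|\to0$.

As long as a ray from $0$ stays in $\Theta_*$, the Cauchy–Schwarz inequality gives $\|H\|\le\sqrt{2B_{2n}(c_n)}\,|\theta|=o(1)$ on it. Also $\psi$ stays bounded on it, so by Fatou's lemma it cannot reach $\partial\Theta$. Hence the ball $|u|^2\le c_np$ eventually lies in $\Theta_*$, and there $|u|^2/4\le n\psi\le3|u|^2/4$.

Since $|\Delta_n|^2=O_p(p)$, the log-likelihood ratio $\Delta_n^Tu-n\psi$ is at least $-O_p(p)$ on $|u|^2\le p$. With probability tending to one it is at most $-c_np/8$ on the boundary of the larger ball, and by concavity outside it. The posterior under $\Pi$ therefore concentrates on that ball. So does the flat posterior, by its normal approximation. On the ball the ratio of the two densities is asymptotically constant. ∎

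*Remark 2.1.* Suppose $\log n=O(\log p)$, the case proved in detail in [10]. Conditions (P) and (R) of that paper then imply the hypotheses of the corollary, with $c_n/\log p\to\infty$ slowly enough. So for regular families Theorem 2.1 recovers Ghosal's theorem in that case, without its requirement on $p^3/n$.

## 3. APPLICATION TO LOG-CONCAVE FAMILIES

Call the family *log-concave* if $x_1$ has a log-concave Lebesgue density. This then holds under every $\theta$, and the family is regular.

The KLS inequality states that there is an absolute constant $\lambda_0\ge1$ such that
$$\operatorname{Var}g(X)\le\lambda_0\|\operatorname{Cov}X\|\,E|\nabla g(X)|^2\tag{3.1}$$
for every log-concave $X$ and every locally Lipschitz, square integrable $g$. See Bizeul, Klartag and Lehec [3, Theorem 1.1], who build on work of Song and Zhang, and also [1].

**THEOREM 3.1.** *(i) Let the family be log-concave, and let the prior satisfy (L) with $c=n$ and $B=B_0$. There are a constant $K$, depending only on $B_0$, and a nonrandom $b$ with $|b|\le K\sqrt{p/n}$ such that, for every $k$-frame $P$,*
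$$E\,d_n(P,\Delta_n+b)\le K\big(\sqrt{k/n}+\sqrt p/n\big).$$

*(ii) For all $n$ and $k\le p$, there are a log-concave family and a $k$-frame $P$ such that, under the flat prior,*
$$E\inf_z d_n(P,z)\ge c_0\min\big\{1,\ \sqrt{k/n}+\sqrt p/n\big\}.$$

Part (i) covers the flat prior. It also covers, with $B_0=4$, every prior $N_p(\theta_1,\Sigma)$ with $|\theta_1|^2\le p$ and $\Sigma\succeq I$. Marginals within the hyperplane orthogonal to $b$ need no shift. Part (ii) allows the centre to depend on the data in any way.

*Proof of (i).* On $\Theta_*$, (3.1) gives
$$\operatorname{Var}_\theta(V^TMV)\le6\lambda_0E_\theta|MV|^2\le9\lambda_0|M|^2.$$
The vector $\Delta_n$ is log-concave with covariance $I$, so (D) holds with $Y=\Delta_n$ and $\lambda=\lambda_0$. Apply Theorem 2.1 with $B=\max(B_0,9\lambda_0)$. ∎

Klartag's earlier bound [17], with $C\log p$ in place of $\lambda_0$, gives the same result up to a power of $\log p$.

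*Proof of (ii).* Let $P$ select the first $k$ coordinates. We give one example for each term.

*The term $\sqrt{k/n}$.* Take independent exponential coordinates. A posteriori the $u_i$ are independent affine images of gamma variables with shape $j=n+1$. The standardized gamma law has characteristic function $\varphi(t)=e^{-it\sqrt j}(1-it/\sqrt j)^{-j}$. The number $\varphi(1)\overline{\varphi(1/2)}^{\,2}$ has modulus at least $e^{-1}$, and its argument is
$$-j\int_0^{1/(2\sqrt j)}\frac{6s^2\,ds}{(1+s^2)(1+4s^2)}\in\Big[-\frac1{4\sqrt j},\,-\frac1{10\sqrt j}\Big].$$
For any normal law the corresponding number is real. So each $u_i$ is at total variation distance at least $c_0/\sqrt n$ from every normal law.

Kontorovich [18] proved that two product measures whose factors are at distances $d_i$ are at distance at least $c_0\min\{1,(\sum d_i^2)^{1/2}\}$. This gives the lower bound $c_0\min\{1,\sqrt{k/n}\}$.

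*The term $\sqrt p/n$.* The first example suffices when $n$ is bounded or $p\le32n$. So assume that $n$ is large and $d=p-1\ge32n$. For this example we use unstandardized coordinates.

Take $\theta_0=0$ and a base density on $\mathbb R\times\mathbb R^d$ proportional to
$$e^{-(\xi^2+|\xi'|^2)/2}\Big[1+\beta\cos\xi\;\zeta\Big(\frac{|\xi'|^2-d}{\sqrt d}\Big)\Big].$$
The factor involving $\zeta$ is locally constant unless $|\xi'|^2\le2d$. Its gradient and the operator norm of its Hessian are therefore bounded uniformly in $d$. Hence the density is log-concave for a small absolute $\beta>0$.

With $\theta=(s,t)$ and $Z$ standard normal, up to an additive constant,
$$\psi(s,t)=\frac{s^2+|t|^2}2+\log(1+w(t)\cos s),\qquad w(t)=\frac{\beta}{\sqrt e}\,E\zeta\Big(\frac{|t+Z|^2-d}{\sqrt d}\Big).$$
Thus $\psi'(0)=0$, and $F(0)$ is diagonal with first entry $1/(1+w(0))$. Put $\sigma^2=(1+w(t))/(1+w(0))$.

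Write $|t|^2=\nu\sqrt d$. Differentiating the noncentral chi-square law in its noncentrality parameter gives
$$\frac{dw}{d\nu}=\frac\beta{\sqrt e}\,E\zeta'\big((Q-d)/\sqrt d\big),$$
where $Q$ is chi-square with $d+2$ degrees of freedom and noncentrality $\nu\sqrt d$. This derivative is nonpositive. As $d\to\infty$, $(Q-d)/\sqrt d$ tends in law to $N(\nu,2)$ uniformly in $\nu\le1$, so the derivative is at most $-c_0$ for such $\nu$. Consequently,
$$c_0\min(1,\sqrt d/n)\le1-\sigma^2\le\beta\qquad\text{if }|t|^2\ge d/(2n).\tag{3.2}$$

The posterior density is at most $((1+\beta)/(1-\beta))^n\le e^n$ times that of $N_p(\bar x,I/n)$. By Anderson's inequality and the lower tail bound for chi-square variables, the posterior probability of $|t|^2<d/(2n)$ is at most $e^{n-d/16}\le e^{-n}$.

Let $\Delta$ be the first coordinate of $\Delta_n$, and suppose $|\Delta|\le2$. This event has probability at least $3/4$. Given $t$, the log posterior density of $u_1$ is, up to a constant,
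$$\Delta u_1-\frac{u_1^2}{2\sigma^2}+O\big(\beta\min(u_1^2,u_1^4/n)\big).$$
For small $\beta$, this conditional law is within $C/n$ of $N(\sigma^2\Delta,\sigma^2)$ in total variation.

Consider the mass that $N(\sigma^2\Delta,\sigma^2)$ gives to $[\Delta-1,\Delta+1]$, as a function of $1-\sigma^2$. At zero it equals $q_0=N(0,1)([-1,1])$ and has derivative $(2\pi e)^{-1/2}$. Its second derivative is bounded. For small $\beta$, the mass is thus at least $q_0+c_0(1-\sigma^2)$.

No normal law of variance one gives this interval more than $q_0$. Averaging over $t$ and using (3.2),
$$\inf_zd_n(P,z)\ge c_0\min(1,\sqrt d/n)-C/n.$$
Since $\sqrt d/n\ge n^{-1/2}$, the last term is absorbed for large $n$. ∎

## 4. APPLICATION TO THE CHOICE OF THE PRIOR

We now identify the shift for the priors $(\det F(\theta))^\alpha$. The values $\alpha=0$ and $\alpha=1/2$ give the flat and Jeffreys priors. The value $\alpha=1$ gives the flat prior on the mean parameter, which is known to reduce the bias of the posterior mean in fixed dimension [12, 20]. Put $\tau=E(|x_1|^2x_1)$.

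**THEOREM 4.1.** *For a log-concave family, the prior $(\det F)^\alpha$ with $0\le\alpha\le1$, and every $k$-frame $P$,*
$$E\,d_n\Big(P,\ \Delta_n-\frac{(1-\alpha)\tau}{\sqrt n}\Big)\le C\Big(\sqrt{\frac kn}+\frac p{n^{3/2}}\Big).$$

Take $c=n$ and $y=\bar x$, with $B$ a large absolute constant. Then $\gamma,\kappa,\lambda$ are bounded. For a unit vector $a$, define
$$\varphi_1=\psi'''[F^{-1}a,F^{-2}],\qquad\varphi_2=\psi'''[a,F^{-1}].$$
Both equal $a^T\tau$ at $\theta=0$.

**LEMMA 4.1.** *In this setting, $[\chi\varphi_1]+[\chi\varphi_2]\le C\sqrt p$.*

*Proof of Theorem 4.1.* Since $2\sqrt p/n\le n^{-1/2}+pn^{-3/2}$, we may assume that $\sqrt p/n$ is small.

We first check (L). At a point where $F=I$,
$$\partial_i\log\det F=\operatorname{tr}\partial_iF,\qquad \partial_{ij}\log\det F=\operatorname{tr}\partial_{ij}F-\langle\partial_iF,\partial_jF\rangle.$$
By (2.3), both arrays have norm at most $C\sqrt p$. Any point of a log-concave family can be standardized to have $F=I$. Therefore
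$$|F^{-1/2}\nabla\ell|+|F^{-1/2}\nabla^2\ell\,F^{-1/2}|\le C\sqrt p\quad\text{on }\Theta,$$
which implies (L).

Put $\eta=n^{-1/2}+\delta$. By Theorem 2.1, it suffices to show that the vector (2.6) satisfies
$$-a^Tb/\sqrt n=(1-\alpha)a^T\tau/n+O(\eta^2)\tag{4.1}$$
uniformly in unit vectors $a$.

Define $f$ using the frame $a^T$. Write $E'W=E[\chi_4^*(\bar x)E_{\bar x}W]$ and $m_s=\bar x+s(m-\bar x)$. Lemmas 2.2 and 2.3(c) give, uniformly in $s\in[0,1]$,
$$Ef(s\bar x)^2+E'f(m_s)^2\le C\eta^2,\qquad 1-E'\chi\le C\eta^2,\qquad E'|\chi H|\le C\sqrt p\,\eta.\tag{4.2}$$
The second bound follows from the first, because $1-\chi_4^*\le64h^2$ and $1-\chi^*\le4h^2$. The third follows by summing the first, at $s=1$, over the coordinate frames.

Let $g=(\chi\,a^Tr)^*$. Then $g(0)=0$, and $[g]\le C$ by Lemma 2.1. Since $a^T\nabla\ell=\alpha\varphi_2$,
$$-a^Tb/\sqrt n=E'g(m)-\alpha E'[\chi\varphi_2]/n.\tag{4.3}$$
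Where $h(m)<1/2$, the cutoff is locally one, so $\nabla g(m)=F^{-1}Ha$ and $\operatorname{tr}\nabla^2g(m)=\varphi_1$. Hence, on all of $\mathbb R^p$,
$$|\nabla g|\le Cf,\qquad|\operatorname{tr}\nabla^2g-(\chi\varphi_1)^*|\le C\sqrt p\,f.$$
Apply the first inequality of (2.5) to $(\chi\varphi_j)^*$, under the posterior and under the sampling law. With Lemma 4.1 and (4.2), this shows that each of
$$E\operatorname{tr}\nabla^2g(s\bar x),\qquad E'[\chi\operatorname{tr}\nabla^2g(m_s)],\qquad E'[\chi\varphi_2]$$
equals $a^T\tau+O(\sqrt p\,\eta)$.

Now use the integration by parts formula (A.2), with $F=I+H$ and $|\nabla\chi+\chi\nabla\ell|\le C\sqrt p$. By (4.2) it gives
$$nE'[\chi\,(g(m)-g(\bar x))]=\tfrac12a^T\tau+O(\sqrt p\,\eta).\tag{4.4}$$

By Courtade, Fathi and Pananjady [7], (3.1) implies that $x_1$ has a Stein kernel. This is a matrix function $S$ with $E|S(x_1)|^2\le\lambda_0p$ and $E[x_1^Tv(x_1)]=E\langle S(x_1),\nabla v(x_1)\rangle$ for Lipschitz $v\in C^1$. Taking $v$ linear shows $ES(x_1)=I$. So $\bar S=n^{-1}\sum S(x_i)$ satisfies $E|\bar S-I|\le\sqrt{\lambda_0p/n}$. Applying the identity to each observation in $g(\bar x)=\bar x^T\int_0^1\nabla g(s\bar x)\,ds$, we get
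$$nEg(\bar x)=\int_0^1s\,E\langle\bar S,\nabla^2g(s\bar x)\rangle\,ds=\tfrac12a^T\tau+O(\sqrt p\,\eta).\tag{4.5}$$

Add (4.4) and (4.5). Since $g$ is bounded, $1-E'\chi\le C\eta^2$ and $\sqrt p/n\le\eta$, we obtain $E'g(m)=a^T\tau/n+O(\eta^2)$. With (4.3), this proves (4.1). ∎

*Remark 4.1.* Let $\alpha=1$ and $p=o(n^{3/2})$. The posterior probability of $\{a^Tu\le0\}$ is then $\Phi(-a^T\Delta_n)+o_p(1)$, where $\Phi$ is the standard normal distribution function. Standardized log-concave variables have bounded third moments, so this probability is asymptotically uniform by the Berry–Esseen theorem. Equal-tailed credible intervals for $a^T\theta$ thus have asymptotically correct coverage, uniformly in $a$.

For fixed $\alpha<1$ this can fail. With independent exponential coordinates, $\tau=(2,\dots,2)^T$, and the coverage for $\sum\theta_i$ tends to zero when $n\ll p\ll n^{3/2}$. We do not claim that the exponent $3/2$ is optimal.

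## APPENDIX: PROOF OF THE LEMMAS

Write $T_i=\partial_iF$ and $T[a]=\sum a_iT_i$. The array $(T_i)_{jl}$ is symmetric in all three indices.

*Proof of Lemma 2.1.* On $G$ we have
$$\|H\|\le\frac1{2\sqrt\kappa},\qquad |r|\le\frac\omega{\kappa\sqrt B},\qquad |\theta|^2\le\frac{\sqrt p}\gamma\le\frac{cp}n.$$
Thus $G\subset\Theta_*$. The first two bounds in (2.4) follow, since $\sqrt{Bp}/n=\delta/(\kappa\sqrt B)$. Also $\psi(\theta)\le\theta^Tm$ is bounded on $G$. By Fatou's lemma, limits of points of $G$ lie in $\Theta$, so $G$ is compact.

For (2.3) we may take $M,W$ symmetric. The bounds then follow from (M) and
$$\begin{aligned}\psi'''[a,M]&=\operatorname{Cov}_\theta(a^TV,V^TMV),\\ \psi^{(4)}[M,W]&=\operatorname{Cov}_\theta(V^TMV,V^TWV)-2\operatorname{tr}(MFWF).\end{aligned}\tag{A.1}$$
In particular, $a^T(\sum_iT_i^2)a=|T[a]|^2\le2B|a|^2$.

The gradient of $\operatorname{tr}H^4$ is $(4\langle T_i,H^3\rangle)_i$, and $|H^3|\le(\operatorname{tr}H^4)^{3/4}$. Its Hessian is $(4\langle\partial_{ij}F,H^3\rangle)_{ij}+W$, where
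$$a^TWa=8\operatorname{tr}(H^2T[a]^2)+4\operatorname{tr}(HT[a]HT[a]).$$
By the Cauchy–Schwarz inequality and the symmetry of $T$, we have $0\preceq W\preceq12\sum_lT_lH^2T_l$. For symmetric $M$,
$$\sum_l\operatorname{tr}(T_lH^2T_lM)\le\Big(\sum_l|T_lH^2|^2\Big)^{1/2}\Big(\sum_l|T_lM|^2\Big)^{1/2}\le2B|H^2||M|.$$
Hence $|W|\le24B(\operatorname{tr}H^4)^{1/2}$.

The function $|r|^2$ has gradient $2Hr$ and Hessian $2H^2+2T[r]$. The gradient and Hessian of $|\theta|^4$ have norms at most $4|\theta|^3$ and $12\sqrt p\,|\theta|^2$. Altogether, as $\Omega\le1$ on $G$,
$$|\nabla\Omega|\le C\sqrt B\,\Omega^{3/4},\qquad|\nabla^2\Omega|\le CB\,\Omega^{1/2}.$$
Since $\Omega\le\omega^2/\kappa^2$, it follows that $|\nabla\omega|\le C\sqrt{\gamma\omega}$ and
$$|\nabla^2\omega|\le\frac{\kappa^2|\nabla^2\Omega|}{2\omega}+\frac{|\nabla\omega|^2}\omega\le C\gamma.$$

The bounds on $g^*$ follow from $\nabla g=F\nabla g^*$ and $\nabla^2g=F\nabla^2g^*F+T[\nabla g^*]$. Finally,
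$$|\nabla(PH)|^2=\operatorname{tr}\Big(P\sum_iT_i^2P^T\Big)\le2Bk,\qquad |PH|^2|\nabla\chi|^2\le C\gamma k/\kappa=CBk.$$
These give the Lipschitz constant of $f$. ∎

*Proof of Lemma 2.2.* By (2.5), $Eh(\xi)\le h(x)+C\Lambda\delta$ and $\operatorname{Var}h(\xi)\le C\Lambda\epsilon^2$. Also $\chi_2^*(x)=1$, and $\chi^*=1$ wherever $\chi_2^*>0$. Therefore
$$\Pr(\chi^*(\xi)\ne1)\le1-E\chi_2^*(\xi)\le C\Lambda\delta.$$

Let $\hat H$ be the value of $H$ at $(\psi')^{-1}(x)$, and put $A=(\chi P(H-\hat H))^*$. As at the end of the preceding proof, $\gamma|A|^2+|\nabla A|^2\le CBk$. Thus $\operatorname{Var}A(\xi)\le C\Lambda\epsilon^2$.

For a $k\times p$ matrix $M$ with $|M|=1$, let
$$g=\big(\chi\tanh\langle M,P(H-\hat H)\rangle\big)^*.$$
By Lemma 2.1, $[g]\le C$. Moreover $g(x)=0$, and $g=\tanh\langle M,A\rangle$ where $\chi^*=1$. Hence
$$|\tanh\langle M,EA(\xi)\rangle|\le|Eg(\xi)|+2\Pr(\chi^*(\xi)\ne1)+(\operatorname{Var}A(\xi))^{1/2}\le C\Lambda(\epsilon+\delta).$$
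The right side is small and $M$ is arbitrary, so $|EA(\xi)|\le C\Lambda(\epsilon+\delta)$. Since $|(\chi PH)^*|\le|A|+|P\hat H|$ and $f(x)=\epsilon+h(x)+|P\hat H|$, Minkowski's inequality finishes the proof. ∎

*Proof of Lemma 2.3.* Let $\psi'(\hat\theta)=x$ and $D(\theta)=\psi(\theta)-\psi(\hat\theta)-x^T(\theta-\hat\theta)$. For real $t\ge n$, let $\Pi_{x,t}$ have density proportional to $e^{\ell-tD}$, so that $\Pi_{x,n}=\Pi_x$.

By Lemma 2.1, $G$ contains the ball of radius $\rho=c_0/\sqrt\gamma$ about $\hat\theta$. On this ball $D\ge|\theta-\hat\theta|^2/4$. By convexity, $D\ge\rho|\theta-\hat\theta|/4$ outside it. Concavity of $\ell-nD/2$ gives
$$\ell-tD\le\ell(\hat\theta)+\sqrt{Bp}\,|\theta-\hat\theta|-nD/2.$$
As $\sqrt{\gamma Bp}/n\le\delta$ is small, $\Pi_{x,t}$ is proper and has exponential tails.

(a) The Brascamp–Lieb inequality [5] states that $\operatorname{Var}g\le E[\nabla g^T(\nabla^2\Psi)^{-1}\nabla g]$ under a density $e^{-\Psi}$ with $\nabla^2\Psi\succ0$ on a convex domain. Here $\nabla^2\Psi\succeq nF/2$ on $\Theta$, and $nF/2\succeq nI/4$ on $G$. This proves (a) for every $\Pi_{x,t}$.

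(b) Let $g\in C^2(\mathbb R^p)$ and $m_s=x+s(m-x)$. Then
$$g(m)-g(x)=\nabla D^T\int_0^1\nabla g(m_s)\,ds.$$
Since $\chi$ has compact support in $\Theta$, integration by parts gives
$$tE_{x,t}[\chi\,(g(m)-g(x))]=\int_0^1E_{x,t}\big[s\chi\langle\nabla^2g(m_s),F\rangle+(\nabla\chi+\chi\nabla\ell)^T\nabla g(m_s)\big]ds.\tag{A.2}$$
On $G$ we have $|F|\le2\sqrt p$ and $|\nabla\chi|+|\nabla\ell|\le C\sqrt{\gamma p}$. Consequently
$$|E_{x,t}[\chi\,(g(m)-g(x))]|\le C\delta[g].\tag{A.3}$$

Put $q(t)=E_{x,t}\chi_2$, and note that $\chi\chi_2=\chi_2$. Taking $g=\chi_2^*$ in (A.3) gives $E_{x,t}\chi-q(t)\le C\delta$. By (a),
$$q(t)(1-E_{x,t}\chi)=\operatorname{Cov}_{x,t}(\chi_2,\chi)\le C\gamma/n\le C\delta.$$
Hence $q(t)(1-q(t))\le C\delta<1/4$ for all $t\ge n$.

The function $q$ is continuous. It tends to $1$ as $t\to\infty$, because $\Pi_{x,t}$ concentrates at $\hat\theta$. It never equals $1/2$, so $q(n)>1/2$. Therefore
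$$\Pi_x(\chi\ne1)\le1-q(n)\le C\delta.$$
As $1-\chi$ vanishes with probability at least $1/2$, we get $E_x(1-\chi)^2\le2\operatorname{Var}_x\chi\le C\gamma/n$.

(c) The first inequality in (2.5) follows from (A.3) and (b). For the second, write $A(m)=\chi A(m)+(1-\chi)A(m)$. Apply (a) to the first term and (b) to the second.

(d) Let $|a|=1$, $\sigma^2=\operatorname{Var}_x(a^T\theta)$ and $Z=a^T(\theta-E_x\theta)/\sigma$. The density of $Z$ is log-concave with variance one, so it is bounded by one [19, Lemma 5.5]. Together with $\Pi_x(|Z|\le2)\ge3/4$, this gives $\operatorname{Var}_x\tanh Z\ge c_0$. By (b) and (a),
$$c_0/2\le\operatorname{Var}_x(\chi\tanh Z)\le C(\sigma^{-2}+\gamma)/n.$$
Since $\gamma/n\le\delta$ is small, $\sigma^2\le C/n$. ∎

*Proof of Lemma 2.4.* By (2.4), $|R|\le2h(m)/(\kappa\sqrt B)$. Lemma 2.3(c) gives $E_xh(m)\le h(x)+C\delta\le Ch(x)$, and the bound on $\bar R$ follows.

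Next, by (L) and (2.4),
$$|\nabla(PR)|\le|\chi PH|+\chi|\nabla^2\ell|/n+|\nabla\chi|\,|r-\nabla\ell/n|\le Cf(m).$$
Since $f\ge\epsilon+\delta$, Lemmas 2.2 and 2.3 yield
$$n\operatorname{Var}_x(PR)\le CE_xf(m)^2\le Cf(x)^2.\tag{A.4}$$
We have $\nabla(P\bar R)=n\operatorname{Cov}_x(PR,\theta)$. The gradient bound now follows from (A.4) and Lemma 2.3(d), by the Cauchy–Schwarz inequality applied to each row.

For the last assertion, let $\tilde\Pi=\chi^2\Pi_x/E_x\chi^2$. By Lemma 2.3(b), it is within $C\delta$ of $\Pi_x$. Put $z=\sqrt n(x-\bar R(x))$, and let $w^2$ be the density of $u$ under $\tilde\Pi$ relative to $N_p(z,I)$. Thus
$$w\propto\chi\exp\tfrac12\big[\ell+nx^T\theta-n\psi+|u-z|^2/2\big].$$
This is a compactly supported $C^1$ function. The gradient in $u$ of the bracket is $-\sqrt n\,(r-\nabla\ell/n-\bar R(x))$.

Let $\mathcal K$ be the Kullback–Leibler divergence of the law of $Pu$ under $\tilde\Pi$ from $N_k(Pz,I_k)$. By convexity, $\mathcal K$ is at most the average divergence of the conditional laws of $Pu$ given the orthogonal coordinates. Apply the Gaussian logarithmic Sobolev inequality [11] to each conditional law:
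$$\mathcal K\le2\int|P\nabla_uw|^2\,dN_p(z,I)=\frac{E_x\big|2n^{-1/2}P\nabla\chi-\sqrt n\,P(R-\chi\bar R(x))\big|^2}{2E_x\chi^2}.$$
Write $R-\chi\bar R=(R-\bar R)+(1-\chi)\bar R$. By (A.4), Lemma 2.3(b) and the bound on $\bar R$,
$$\mathcal K\le C\big[\gamma/n+n\operatorname{Var}_x(PR)+\gamma|\bar R(x)|^2\big]\le Cf(x)^2.$$
Pinsker's inequality completes the proof. ∎

*Proof of Lemma 4.1.* All bounds are on $G$. For symmetric $M$, let $Q_M=V^TMV-E_\theta V^TMV$. Differentiating the second identity in (A.1) along $v$ gives
$$\psi^{(5)}[v,M,W]=E_\theta[(v^TV)Q_MQ_W]-2\psi'''[MFv,W]-2\psi'''[WFv,M]-4\operatorname{tr}(MT[v]WF).$$
Under a log-concave law, the $L^4$ norm of a polynomial of degree two is at most $C$ times its $L^2$ norm [6]. Hölder's inequality, (M) and (2.3) therefore give
$$|\psi^{(5)}[v,M,W]|\le C|v||M||W|.$$

Both functions have the form $\varphi=\psi'''[w,W]$, with $w\in\{a,F^{-1}a\}$ and $W\in\{F^{-1},F^{-2}\}$. We have $|W|\le4\sqrt p$. For unit $v$, (2.3) gives
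$$|w|+|\partial_vw|+|\partial_vW|+|\partial_v^2W|\le C.$$
It follows that $|\varphi|+|\nabla\varphi|\le C\sqrt p$.

For symmetric $M$, write $\partial_M=\sum M_{ij}\partial_{ij}$. Differentiating $Fw=a$ twice gives, for $w=F^{-1}a$,
$$F\,\partial_Mw=-(\partial_MF)w-2\big(\langle T_l,(\nabla w)M\rangle\big)_l.$$
Hence $|\partial_Mw|\le C|M|$ in both cases. By the product rule,
$$\partial_M\varphi=\psi^{(5)}[w,M,W]+2\psi^{(4)}[(\nabla w)M,W]+\psi'''[\partial_Mw,W]+L(M),$$
where $L$ is linear and
$$L(vv^T)=2\psi^{(4)}[vw^T,\partial_vW]+2\psi'''[\partial_vw,\partial_vW]+\psi'''[w,\partial_v^2W].$$
The first three terms of $\partial_M\varphi$ are bounded by $C\sqrt p\,|M|$. Also $|L(vv^T)|\le C$ for unit $v$, so the spectral decomposition of $M$ gives $|L(M)|\le C\sqrt p\,|M|$. Thus $|\nabla^2\varphi|\le C\sqrt p$. Since $[\chi]\le C$, the lemma follows. ∎

## REFERENCES

1. K. Balasubramanian and S. Kasiviswanathan, A dimension-free bound on the Poincaré constant of isotropic log-concave measures, arXiv:2610.07728.
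2. A. Belloni and V. Chernozhukov, Posterior inference in curved exponential families under increasing dimensions, *Econom. J.* **17** (2014), S75–S100.
3. P. Bizeul, B. Klartag, and J. Lehec, Presenting a proof of the Kannan–Lovász–Simonovits conjecture, arXiv:2610.05474.
4. T. Bonis, Stein's method for normal approximation in Wasserstein distances with application to the multivariate central limit theorem, *Probab. Theory Related Fields* **178** (2020), 827–860.
5. H. J. Brascamp and E. H. Lieb, On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems, *J. Funct. Anal.* **22** (1976), 366–389.
6. A. Carbery and J. Wright, Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$, *Math. Res. Lett.* **8** (2001), 233–248.
7. T. A. Courtade, M. Fathi, and A. Pananjady, Existence of Stein kernels under a spectral gap, and discrepancy bounds, *Ann. Inst. H. Poincaré Probab. Statist.* **55** (2019), 777–790.
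8. R. Eldan, Thin shell implies spectral gap up to polylog via a stochastic localization scheme, *Geom. Funct. Anal.* **23** (2013), 532–569.
9. M. Fathi, Stein kernels and moment maps, *Ann. Probab.* **47** (2019), 2172–2185.
10. S. Ghosal, Asymptotic normality of posterior distributions for exponential families when the number of parameters tends to infinity, *J. Multivariate Anal.* **74** (2000), 49–68.
11. L. Gross, Logarithmic Sobolev inequalities, *Amer. J. Math.* **97** (1975), 1061–1083.
12. J. A. Hartigan, The asymptotically unbiased prior distribution, *Ann. Math. Statist.* **36** (1965), 1137–1152.
13. M. J. Kasprzak, R. Giordano, and T. Broderick, How good is your Laplace approximation of the Bayesian posterior?, arXiv:2209.14992.
14. Anya Katsevich, Improved dimension dependence in the Bernstein–von Mises theorem via a new Laplace approximation bound, arXiv:2308.06899.
15. Anya Katsevich, The Laplace approximation accuracy in high dimensions: a refined analysis and new skew correction, arXiv:2306.07262.
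16. Alexander Katsevich and Anya Katsevich, High-dimensional Laplace asymptotics up to the concentration threshold, arXiv:2602.23151.
17. B. Klartag, Logarithmic bounds for isoperimetry and slices of convex sets, *Ars Inven. Anal.* (2023), Paper No. 4.
18. A. Kontorovich, On the tensorization of the variational distance, arXiv:2409.10368.
19. L. Lovász and S. Vempala, The geometry of logconcave functions and sampling algorithms, *Random Structures Algorithms* **30** (2007), 307–358.
20. Y. Miyata and T. Yanagimoto, Priors for reducing asymptotic bias of the posterior mean, arXiv:2409.19673.
21. M. Panov and V. Spokoiny, Finite sample Bernstein–von Mises theorem for semiparametric problems, *Bayesian Anal.* **10** (2015), 665–710.
22. S. Portnoy, Asymptotic behavior of likelihood methods for exponential families when the number of parameters tends to infinity, *Ann. Statist.* **16** (1988), 356–366.
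23. P. Rosa, Semiparametric Bernstein–von Mises theorems from Stein's method, arXiv:2609.37939.
24. M. Sáenz and P. Sur, Characterizing finite-dimensional posterior marginals in high-dimensional GLMs via leave-one-out, arXiv:2601.00091.
25. V. Spokoiny, Bernstein–von Mises theorem for growing parameter dimension, arXiv:1302.3430.
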